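# Trade-off Between Location Quality and Anonymity Beyond Disjoint Groups: Approximating the Best Randomized Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing platform needs accurately located reports, while users need reports that cannot be traced to them. The usual compromise partitions the users into groups of size at least k. We optimize against all randomized mechanisms instead. A release is k-anonymous if a platform that knows the mechanism and all actual locations can attribute no report to any user with probability above 1/k. Our algorithms apply to any explicit list of candidate locations with arbitrary quality constraints, which includes the Euclidean plane.**

**When every user must report exactly once and k exceeds an absolute constant, we achieve anonymity k/100 in expected polynomial time, with location quality at least that of the best k-anonymous mechanism. For general quality constraints, partitions cannot guarantee any constant fraction of k. Guaranteeing a fraction above 6/7 is NP-hard even in the plane. When users may be left out, we keep the anonymity and quality requirements exactly and protect a 1 − O(1/√k) fraction of the optimal number of users. In general metrics, for k a power of two, we prove that a loss of this order is necessary unless P = NP.**

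***Index Terms*—Crowdsensing, location privacy, k-anonymity, approximation algorithms, modular orientations, discrepancy.**

## I. Introduction

Crowdsensing systems build maps of noise, traffic and pollution from readings taken by personal devices. Each reading carries a location, and an exact location often identifies the sender. Locations are therefore perturbed before release, at some cost in accuracy.

Zhang *et al.* [1] expressed this conflict as two optimization problems. **Location Quality Degradation Minimization (LQDM)** protects all users and minimizes the largest displacement. **Protected User Maximization (PUM)** bounds the displacement and maximizes the number of protected users. Their solutions form groups of at least $k$ users, and the groups are either overlapping or disjoint.

Each choice has a drawback. Overlapping groups can be optimized exactly, but they may reuse a reading many times. If $k-1$ users stand at one point and $k-1$ others are spread on the circle of radius $2\delta$ around it, then displacement $\delta$ forces $k-1$ tags on every central user. Disjoint groups use each reading once, but they demand more than anonymity requires.

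Randomization offers a third choice: form many overlapping groups, and let one secretly chosen member report for each. This raises the question behind both problems. *How close can an efficient algorithm come to the best trade-off that any mechanism achieves?*

### A. Contributions

The algorithms below work for every explicit list of candidate locations. They use neither geometry nor the triangle inequality.

- For **LQDM**, with one report per user, we match or improve the optimal degradation for anonymity $k$ while providing anonymity $k/100$, for all $k$ above an absolute constant (Theorem 1). This gives a constant-factor approximation of the best anonymity at any prescribed quality. To our knowledge, it is the first such approximation. The main tool is the weak circular flow theorem.
- Some constant loss is unavoidable: a ratio above $6/7$ is NP-hard even in the plane (Theorem 2).
- For **PUM**, we obtain the ratio $1-O(1/\sqrt k)$ without relaxing anonymity or quality (Theorem 3). Personalized anonymity levels, proposed as future work in [1], are allowed, with $k$ the smallest level. In general metrics, the order of the loss is optimal when $k$ is a power of two, unless P = NP (Theorem 4).

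In general metrics, disjoint groups can achieve neither guarantee, whatever the running time. They can lose a factor $\Omega(\log k)$ in the first problem and $\Omega(k)$ in the second.

Section II reviews earlier work, and Section III sets up the model. Sections IV and V treat **LQDM** and **PUM**. Section VI compares randomized mechanisms with disjoint groups, and Section VII concludes.

## II. Related Work

### A. Location Privacy Approaches

The notion of $k$-anonymity [2] was applied to locations by Gruteser and Grunwald [3]. Kalnis *et al.* [4] and Deutsch *et al.* [5] considered attackers who know the algorithm, and defended against them with partitions.

The privacy notion used here is not new. Tassa, Mazza and Gionis [6] replaced partitions by bipartite matchings. Wong, Mamoulis and Cheung [7] proposed drawing a random perfect matching from a $k$-regular bipartite graph, and this is the idea behind Lemma 1. Soria-Comas and Domingo-Ferrer [8] call the resulting requirement probabilistic $k$-anonymity.

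### B. Location Information Quality

The closest optimization results are [9] and [10]. Choromanski, Jebara and Tang [9] approximate the number of suppressed table entries, with a ratio that grows with $k$. Doka *et al.* [10] give an integer program and heuristics.

For disjoint groups in a metric space, the radius can be approximated within a factor of 2, or 3 with prescribed candidate locations [11], [12]. These results relax quality and compare only with partitions. Arutyunova and Schmidt [13] study sum objectives when points may be counted in several clusters.

Our **LQDM** algorithm builds on the orientation theorems of Thomassen [14] and of Lovász, Thomassen, Wu and Zhang [15]. Its decomposition steps are in the spirit of Mader's extraction of highly connected subgraphs [16], and it uses a matching step as in [17].

Our **PUM** algorithm is a short application of the recent solution of the Komlós problem by Guo, Fang and Lu [18], [19], through the rounding method of [20]. The matching hardness result adapts the Hadamard amplification of Charikar, Newman and Nikolov [21].

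## III. System Model and Problem Formulation

### A. System Model

There are a set $\mathcal U$ of $n$ users, a trusted third party and a platform. The input lists a set $\mathcal F$ of candidate locations. For each $c\in\mathcal F$, it gives the set $N(c)\subseteq\mathcal U$ of users who may be tagged with $c$. Under a degradation bound $\delta$, these are the users within distance $\delta$ of $c$. Every family of sets arises in this way from a graph metric with $\delta=1$.

In the plane, $O(n^2)$ candidates suffice. Any set of users covered by a disk of radius $\delta$ is covered by such a disk that is centered at a user or has two user locations on its boundary. Moreover, only $O(n^3)$ values of $\delta$ matter: zero, half-distances and circumradii.

A *mechanism* draws a random list $(c_1,\dots,c_m)$ of locations, together with distinct senders $s_j\in N(c_j)$. The third party forwards the reading of $s_j$ with the tag $c_j$.

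The platform knows the input and the mechanism, and it sees the list. It does not see the senders or who was left out. We consider a single release and assume that the readings themselves do not identify users.

### B. Problem Formulation

**Definition 1.** A mechanism is *$k$-anonymous* if, for every list that it can produce, every $j$ and every user $u$,
$$\Pr[s_j=u\mid c_1,\dots,c_m]\le 1/k .$$
It is *complete* if $m=n$ always.

A partition into groups of size at least $k$, with the reports shuffled inside each group, is a special case. For an integer $k$, we study two problems.

1) **LQDM**: find the least degradation $\delta^*(k)$ that admits a complete $k$-anonymous mechanism.
2) **PUM**: given the sets $N(c)$, maximize the expected number of reports of a $k$-anonymous mechanism.

### C. Problem Transformation

**Definition 2.** A *plan of level $k$* is a pair $(x,y)$, with $x_{uc}=0$ whenever $u\notin N(c)$, such that
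$$0\le x_{uc}\le \frac{y_c}{k},\qquad \sum_u x_{uc}=y_c,\qquad \sum_c x_{uc}\le 1. \tag{1}$$
We call $x_{uc}$ the *mass* that $u$ gives to $c$, and $y_c$ the *load* of $c$. The plan is *complete* if every user gives total mass 1. It is *integral* if all loads are integers. Masses may remain fractional in an integral plan.

**Lemma 1.** *Each list of length $m$ produced by a $k$-anonymous mechanism yields an integral plan of level $k$ and total load $m$. Conversely, such a plan yields in polynomial time a $k$-anonymous mechanism with $m$ reports, in which user $u$ reports with probability $\sum_c x_{uc}$.*

*Proof.* Given a list, let $y_c$ count the occurrences of $c$. Let $x_{uc}$ be the conditional probability that $u$ sends one of them. Then (1) holds.

Given a plan, create $y_c$ reports at each $c$, and join each of them to user $u$ with weight $x_{uc}/y_c$. This is a fractional bipartite matching that saturates all reports. Decompose it into matchings and draw one according to its coefficient. The list is fixed, and $u$ sends a given report at $c$ with probability $x_{uc}/y_c\le1/k$. ∎

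Plans can be optimized by linear programming. The remaining task is to make their loads integral.

## IV. Algorithm for LQDM

### A. Overview

Integrality matters because the platform can count reports.

For example, take a user $u$ and, for $i=1,\dots,k$, a set $K_i$ of $k$ users and one more user $w_i$. Location $c_i$ accepts $K_i\cup\{u\}$, and location $c_i'$ accepts $K_i\cup\{w_i\}$. There is a complete plan of level $k$ with $y_{c_i}=1$ and $x_{uc_i}=1/k$. In a complete integral plan, however, $y_{c_i}+y_{c_i'}=k+1+x_{uc_i}$ forces $x_{uc_i}=1$ for some $i$. Both $u$ and $w_i$ must then hide among disjoint parts of the same $k+2$ reports, so the level is at most $(k+2)/2$.

The obstacle in this example is poor connectivity. The following lemma, proved in Section IV-C, shows that enough connectivity removes it. A *cut* of a multigraph is the set of edges leaving a nonempty proper subset of its vertices.

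**Lemma 2 (Shifting).** *Let $Q$ be a positive integer, and let every cut of a multigraph have at least $2Q$ edges. Suppose that the vertices carry rational loads with an integer sum. Then all loads can be made integral by moving at most $1/Q$ along each edge, in time polynomial in the input size and $Q$.*

Our algorithm RLoQ divides the instance into well-connected *blocks*. Users attached to a block are its *residents*, and all other users are *guests*. We apply Lemma 2 between blocks, by moving the mass of guests, and then inside blocks, by moving the mass of residents.

Throughout this section, put
$$D=\lceil k^{1/3}\rceil,\qquad \Lambda=2000D .$$
We assume that $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant. In particular, $D\ge5$ and $2D\Lambda\le k/100$.

### B. Algorithm Design

> **Algorithm 1: RLoQ** (input: a complete plan of level $k$)
>
> 1. Select groups so that each user lies in between $D$ and $2D$ of them (Lemma 3).
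> 2. Partition the groups into blocks, and choose the residents (Lemma 4).
> 3. Distribute the guests so that each block receives integer mass (Lemma 5).
> 4. Distribute the residents, and shift their mass until every group has integer load.

A *group* is a set of exactly $k$ users contained in some $N(c)$, labeled with $c$. Repeated copies count as different groups.

**Lemma 3.** *From a complete plan of level $k$, one can find in expected polynomial time a family $\mathcal E$ of groups in which every user lies in at least $D$ and at most $2D$ groups.*

*Proof.* If $y_c>0$, the vector $(kx_{uc}/y_c)_u$ has entries in $[0,1]$ and sum $k$. It is therefore a convex combination of at most $n$ indicator vectors of groups. Multiplying the coefficients by $y_c/k$ gives weights $\alpha_e\ge0$ with $\sum_{e\ni u}\alpha_e=1$ for every $u$.

The Beck–Fiala theorem [22] rounds weights on sets of size $k$ to adjacent integers in polynomial time, changing the total at each element by at most $k$. Applied to $k^2\alpha_e$, it gives a family in which every user lies in between $k^2-k$ and $k^2+k$ groups.

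Keep each of these groups independently with probability $3D/(2k^2)$. By the Chernoff bound, a user's count falls outside $[D,2D]$ with probability $\exp(-\Omega(D))$. Each such event shares variables with at most $2k^3$ others. For large $k$ the local lemma condition holds, and the Moser–Tardos algorithm [23] avoids all the events in expected polynomial time. ∎

Let $A$ be a set of groups, and let $R$ be a set of users in which each $v$ has a *home* $h(v)\in A$ containing $v$. Define a multigraph $G(A,R)$ on the vertex set $A$. For each $v\in R$ and each $e\in A\setminus\{h(v)\}$ containing $v$, it has one edge between $h(v)$ and $e$.

**Lemma 4.** *In polynomial time, $\mathcal E$ can be partitioned into blocks $A$, with pairwise disjoint sets $R_A$ of residents whose homes lie in $A$, such that:*

1) *every group of $A$ contains at least $0.89k$ users of $R_A$;*
2) *every home is the home of at least $0.09k$ residents;*
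3) *every cut of $G(A,R_A)$ has at least $\Lambda$ edges.*

*Proof.* We extract one block at a time. Let $\mathcal E'$ be the set of remaining groups. We maintain that none of them contains a resident of an earlier block.

Scan $\mathcal E'$. Whenever a group has at least $k/10$ members without a home, make it the home of all those members. Let $H$ be the set of users housed in this scan. Every group of $\mathcal E'$ has at least $0.9k$ members in $H$.

Start with $(A,R)=(\mathcal E',H)$. We maintain two properties. First, every group of $\mathcal E'$ that meets $R$ belongs to $A$. Second,
$$\ell(A,R):=\sum_{e\in A}|e\cap(H\setminus R)|\le 2D\Lambda .$$

Suppose that a cut $(A_1,A_2)$ of $G(A,R)$ has fewer than $\Lambda$ edges. A user of $R$ with groups on both sides contributes an edge to this cut, so there are fewer than $\Lambda$ such users. Remove them from $R$. This increases $\ell$ by at most $2D\Lambda$.

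The remaining users split into sets $R_1,R_2$ according to the side containing their groups, and
$$\ell(A_1,R_1)+\ell(A_2,R_2)\le4D\Lambda .$$
Continue with the side whose value is smaller. Both properties are preserved, and $A$ shrinks while staying nonempty.

When no such cut remains, declare $A$ a block with residents $R$, and forget the homes of $H\setminus R$. Statement 3) holds by construction. Statements 1) and 2) follow from $\ell\le k/100$. By the first property, no group of $\mathcal E'\setminus A$ meets $R$, so the procedure can be repeated. ∎

**Lemma 5.** *In polynomial time, the unit mass of every guest can be distributed over groups containing it so that:*

1) *every block receives an integer total;*
2) *outside at most 64 groups per block, called hosts, no group receives more than $5/D$ from any one guest.*

*Proof.* Each guest $u$ fixes $D$ of its groups as its *options*. For a set $S$ of blocks, let $m_u(S)$ count the options of $u$ in those blocks.

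We work in rounds. Let $B$ be the set of unprocessed blocks. A guest is *active* if it has not yet been settled and $m_u(B)\ge D/2$. For disjoint $S,T\subseteq B$, put
$$\mu(S,T)=\sum_{u\text{ active}}m_u(S)\,m_u(T),\qquad \partial S=\mu(S,B\setminus S).$$

Choose an inclusion-minimal nonempty $S\subseteq B$ with $\partial S<8D^2$. Such a set exists because $\partial B=0$. Since $\partial$ is the cut function of a graph, it can be found by starting from $B$ and shrinking with minimum-cut computations.

*Settling guests.* Settle in $S$ each active guest with $m_u(S)\ge m_u(B\setminus S)$. Such a guest has $m_u(S)\ge D/4$. Spread its mass equally over its options in $S$, so that each receives between $1/D$ and $4/D$.

For every partition of $S$ into nonempty sets $S_1,S_2$, minimality gives
$$\mu(S_1,S_2)=\tfrac12(\partial S_1+\partial S_2-\partial S)>4D^2 .$$
An active guest that is not settled contributes at most $m_u(S)^2/4\le m_u(S)m_u(B\setminus S)/4$ to this quantity. Together, these guests contribute at most $\partial S/4<2D^2$. The newly settled guests therefore contribute more than $2D^2$.

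Form a multigraph on $S$ with one edge for each newly settled guest and each pair of its options in different blocks of $S$. We have shown that every cut has more than $2D^2$ edges. The total load is the number of newly settled guests.

Apply Lemma 2 with $Q=D^2$. A move along an edge transfers that guest's mass between the two options. All block totals become integers. Each guest's mass on each option changes by less than $1/D$, so it stays in $[0,5/D]$.

*Refused options.* If an active guest is not settled in this round, call its options in $S$ *refused*. Such a guest has $m_u(B\setminus S)>D/4$. Summed over guests, the number of options refused in this round is therefore at most $\partial S/(D/4)<32D$.

Remove $S$ from $B$, and repeat until $B$ is empty.

*Remaining guests.* A guest that is never settled stays active until fewer than $D/2$ of its options remain. Hence more than $D/2$ of its options are refused. Spreading each such guest equally over its refused options assigns total weight at most 64 to each round.

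By integrality of bipartite flows, each such guest can be assigned wholly to a round that refused one of its options, with at most 64 guests per round. Put its entire mass on that option, and call this group a host. Block totals remain integers. Each block belongs to one round, so it has at most 64 hosts. ∎

**Theorem 1.** *For every integer $k\ge k_0$, RLoQ turns a complete plan of level $k$ into a complete $(k/100)$-anonymous mechanism for the same sets $N(c)$, in expected polynomial time.*

*Proof.* Put $a_e=1$ for hosts and $a_e=5/D$ for all other groups. Every guest gives at most $a_e$ to $e$.

Fix a block $A$. Each resident $v\in R_A$ satisfies
$$\sum_{e\in A,\ e\ni v}a_e\le 64+2D\cdot\frac5D=74 .$$
Let $v$ give mass $a_e/86$ to each $e\in A\setminus\{h(v)\}$ containing it, and the rest of its mass to $h(v)$. The total load of $A$ is $|R_A|$ plus its guest mass, which is an integer.

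Apply Lemma 2 to $G(A,R_A)$ with $Q=1000D=\Lambda/2$. A move along the edge defined by $(v,e)$ transfers mass of $v$ between $e$ and $h(v)$. Every group now has integer load.

Since $1/Q\le a_e/5000$, the mass of $v$ on each such $e$ lies in $[a_e/88,\ a_e/84]$. Its mass on its home is at least $1-74/84=10/84$. There are two kinds of groups.

- A home has load at least $0.09k\cdot10/84>k/100$, and each user gives it at most 1.
- Any other group $e$ has load at least $0.89k\cdot a_e/88>ka_e/100$, and each user gives it at most $a_e$.

Thus no user supplies more than a $100/k$ fraction of any load. Adding up the groups with the same label preserves this property and gives a complete integral plan of level $k/100$. Lemma 1 turns it into a mechanism. Anonymity holds for each outcome of Lemma 3, and hence also on average over those outcomes. ∎

**Corollary 1.** *The following can be computed in expected polynomial time.*

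1) *For $k\ge k_0$ and feasible **LQDM** instances in the plane or in an explicit finite metric, a complete $(k/100)$-anonymous mechanism with degradation at most $\delta^*(k)$.*
2) *For any sets $N(c)$ covering $\mathcal U$, a complete mechanism whose anonymity is within an absolute constant factor of the best possible.*

*Proof.* For 1), find the least relevant $\delta$ that admits a complete plan of level $k$. By Lemma 1, $\delta\le\delta^*(k)$. Now run RLoQ.

For 2), find the largest integer level $k\le n$ that admits a complete plan. No complete mechanism is $(k+1)$-anonymous. Run RLoQ if $k\ge k_0$. Otherwise tag each user with any permitted location, which is 1-anonymous. ∎

### C. Proof of the Shifting Lemma

The next lemma is the orientation theorem of [15], where it is stated for odd $q$. The proof below is their induction, rearranged to cover every $q\ge 2$ and to exhibit the running time.

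**Lemma 6.** *Let $q\ge2$, and let every cut of a loopless multigraph on $V$ have at least $3q-2$ edges. Let $r:V\to\mathbb Z$ satisfy $r(v)\equiv\deg(v)\pmod2$ and $\sum_v r(v)\equiv0\pmod{2q}$. Then, in time polynomial in the input size and $q$, one can find an orientation with*
$$\operatorname{outdeg}(v)-\operatorname{indeg}(v)\equiv r(v)\pmod{2q}\qquad\text{for all }v.$$

*Proof.* For bookkeeping, vertices may carry *tokens* of sign $+1$ or $-1$. For $A\subseteq V$, let $d(A)$ count the edges leaving $A$, and let $t(A)$ count its tokens. Let $\beta(A)$ be the sum of $r$ and of the token signs over $A$, modulo $2q$. Write $\|\cdot\|$ for the distance to $2q\mathbb Z$, and put
$$\sigma(A)=d(A)+t(A)-\|\beta(A)\| .$$
This number is even. We maintain the two congruence assumptions on $r$, together with
$$\sigma(V)\le 2q-2\le\sigma(A)\qquad(\emptyset\ne A\subsetneq V). \tag{2}$$
The right inequality may fail for one *exceptional* singleton $\{v_0\}$, provided that $\beta(v_0)=0$. Initially there are no tokens, and (2) holds.

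To *fix* an edge as $v\to w$ means to record this orientation, delete the edge, decrease $r(v)$ by 1 and increase $r(w)$ by 1. Contraction adds the values of $r$, pools the tokens and discards loops. If $|V|=1$, we are done. Otherwise we apply the first case below that is available.

*Case 1: some $A$ with $2\le|A|<|V|$ has $\sigma(A)=2q-2$.* Contract $A$ and solve the smaller instance. Fix the edges leaving $A$ as in that solution. For each of them, place a token at its end in $A$, positive if the edge points out of $A$ and negative otherwise. On subsets of $A$, the values $\beta$ and $\sigma$ are unchanged. Hence the instance on $A$ satisfies (2), and we solve it too.

In the remaining cases, every $A$ with $2\le|A|<|V|$ has $\sigma(A)\ge2q$ and can afford to lose 2.

*Case 2: some vertex $v$ has $\beta(v)=0$.* Take $v=v_0$ if there is an exceptional vertex.

(a) Suppose that $v$ has a token. Then it has an edge $vw$, since otherwise $\sigma(V\setminus\{v\})=\sigma(V)-t(v)<2q-2$. Fix the edge as $w\to v$ if the token is positive and as $v\to w$ otherwise, and move the token to $w$.

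(b) Suppose that $v$ has no token and has distinct neighbors $w,w'$. Replace edges $vw,vw'$ by an edge $ww'$. Its eventual orientation is passed along the path through $v$.

In both (a) and (b), $\beta$ and $\sigma(V)$ are unchanged. No set loses more than 2, and no singleton other than $\{v\}$ loses anything.

(c) Otherwise $v$ has no token and at most one neighbor. Then $r(v)\equiv0\pmod{2q}$, so its degree is even. Orient half of its edges each way. Contract $v$ with its neighbor, or with any vertex if it has none.

*Case 3: no vertex has $\beta(v)=0$.* There is no exceptional vertex. The graph is connected, because an empty cut would give $\sigma(A)+\sigma(V\setminus A)\le\sigma(V)$, contradicting (2). Call $v$ positive if $\beta(v)\in\{1,\dots,q\}$ and negative if $\beta(v)\in\{-q,\dots,-1\}$. A vertex of value $q$ is both.

(a) If an edge joins a positive $v$ to a negative $w$, fix it as $v\to w$. The values of $\sigma$ on $V$ and on singletons are unchanged, and other sets lose at most 2.

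If there is no such edge, connectivity implies that all vertices have the same sign and none has value $q$. By the symmetry that reverses all signs and orientations, assume that all values lie in $\{1,\dots,q-1\}$.

(b) If there is a positive token, delete it. Singletons keep their values of $\sigma$, and every other set loses 0 or 2.

(c) Otherwise all $T$ tokens are negative. From $\sigma(V)=T-\|T\|\le2q-2$ we get $T\le2q-1$. Add $P\le q-1$ positive tokens to one vertex so that its value becomes $q$. No value of $\sigma$ decreases. The new $\sigma(V)$ equals $2T-2q$ if $T-P\ge q$, and $2\min(T,P)$ otherwise. In both cases it is at most $2q-2$. Now perform step 3(a) on an edge at this vertex.

*Running time.* Case 1 divides both the edges and the quantity $|V|-1$ between two instances. Thus Cases 1 and 2(c) occur $O(|V|)$ times in all. Every other step reduces the number of edges, except 3(b), which removes a token. By (2), an instance never has more than $3q$ tokens. The number of steps is therefore polynomial.

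To detect Case 1, add a vertex $z$ and replace each token by an edge to $z$. All cuts, except possibly those isolating $z$ or $v_0$, have at least $2q-2$ edges. A set in Case 1 defines a cut with at most $3q-2\le2(2q-2)$ edges and at least two vertices on each side.

Try every way of merging $z$ with another vertex and $v_0$, if it exists, with another vertex. The desired cut survives in some trial, and every trial has minimum cut at least $2q-2$. All cuts within twice the minimum can be listed in polynomial time [24], and we test each of them. ∎

*Proof of Lemma 2.* Put $q=7Q$. Working from the leaves of a spanning tree, move less than $1/q$ along each tree edge so that every non-root load becomes a multiple of $1/q$. The root load then does too, since the total is an integer.

Replace every edge by 12 copies. All degrees are even, and all cuts have at least $24Q\ge3q$ edges. Apply Lemma 6 with $r(v)$ equal to $2q$ times the load of $v$, which is an even integer. Move $1/(2q)$ along each copy in its direction. All loads become integers, and each original edge carries at most $1/q+12/(2q)=1/Q$. ∎

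### D. Hardness in the Plane

**Theorem 2.** *For every fixed integer $k>18$, with users in the plane and $\delta=1/2$, it is NP-hard to distinguish the following cases:*

1) *the users can be partitioned into sets of size at least $k$, each covered by a disk of radius $\delta$;*
2) *no complete mechanism with degradation at most $\delta$ has anonymity above $6(k+3)/7$.*

*Hence approximating the best anonymity within any constant ratio above $6/7$ is NP-hard.*

*Proof.* Planar satisfiability is NP-complete when each clause has two or three literals and each variable occurs twice positively and once negatively [25]. Draw its incidence graph with disjoint paths in a grid of polynomial size [26]. Scaling by a large constant and rerouting near the vertices makes room for the following construction.

A *crowd* consists of $k$ users at a grid point with even coordinate sum. A *site* holds one user unless stated otherwise.

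- A variable is a crowd, say at $(0,0)$, with three sites called *ports*. The positive ports are $(\frac12,\pm\frac12)$ and the negative port is $(-1,0)$.
- A clause is a site at a grid point with odd coordinate sum.
- An occurrence is a *wire* $g_0,K_1,g_1,\dots,K_L,g_L$ of alternating sites and crowds, with $L\ge2$. Here $g_0$ is a port and $g_L$ is the clause. The site $g_1$ holds two users.

From $K_1$ onward, a wire follows an induced grid path. Positive wires start with $K_1=(1,\pm1)$ and leave vertically away from each other. The negative wire starts with $K_1=(-2,0)$ and leaves to the left. Wires enter a clause from different directions and are otherwise kept far apart.

A disk of radius $1/2$ covers at most one crowd, and it covers at most two users if it covers no crowd. A site is within distance 1 only of its neighboring crowds in the construction. Two sites next to the same crowd are more than 1 apart, except for the two positive ports. Those two ports and their variable's crowd fit in one disk.

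Suppose that the formula is satisfiable. Each variable's crowd takes the ports of its true literal. For each clause, choose one true occurrence, and along that wire let $K_i$ take $g_i$. Along every other wire, let $K_i$ take $g_{i-1}$ unless it is already taken. This is the partition in 1).

Conversely, consider a complete integral plan of level $k'>6(k+3)/7$. Every location with positive load covers exactly one crowd. For a user $u$ at a site, let $z(u,K)$ be its total mass on locations covering crowd $K$, and put $m_K=\sum_u z(u,K)\le3$. These locations have total load $k+m_K$, so $m_K$ is an integer.

If $u$ and $u'$ are more than 1 apart, they use disjoint sets of locations. By (1),
$$z(u,K)+z(u',K)\le (k+3)/k'<7/6. \tag{3}$$
This has two consequences for a crowd $K$ on a wire.

- If both neighboring sites hold one user, then $m_K\le1$.
- If one neighboring site is $g_1$ and $m_K\ge2$, then the user at the other site gives mass $z<1/3$. Indeed, some user of $g_1$ gives at least $(2-z)/2$, so (3) yields $1+z/2<7/6$.

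Each clause gives at least $1/3$ to the last crowd of some wire. By the first consequence and downward induction along this wire, $z(g_i,K_i)\ge1/3$ for all $i\ge2$. The second consequence then gives $m_{K_2}\le1$. However,
$$m_{K_1}+m_{K_2}=2+z(g_0,K_1)+z(g_2,K_2)>2,$$
so $m_{K_1}\ge2$ and $z(g_0,K_1)<1/3$. The port $g_0$ therefore gives more than $2/3$ to its variable's crowd.

By (3), this cannot happen at both a positive and the negative port of one variable. Making the literals of these ports true satisfies every clause. ∎

## V. Algorithm for PUM

### A. Approximation Algorithm

In this subsection each user may request a personal level $k_u\ge k$. We replace $1/k$ by $1/k_u$ in Definition 1 and in (1). The proof of Lemma 1 is unchanged.

We use the following result of Guo, Fang and Lu [19, Theorem 1.1]. There is an absolute constant $C_0$ such that, given vectors $v_c$ with $\|v_c\|_2\le1$, a deterministic polynomial-time algorithm finds signs $\epsilon_c$ with $\|\sum_c\epsilon_cv_c\|_\infty\le C_0$. Their running time is in the real-RAM model. Polynomial bit complexity for rational inputs is due to Li; see [19, Section 1.2].

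> **Algorithm 2: RPUM**
>
> 1. Compute a plan of maximum total load.
> 2. Scale it by $1-\varepsilon$, where $\varepsilon=(2C_0+2)/\lfloor\sqrt k\rfloor$.
> 3. Round the loads one binary digit at a time, keeping each user's share of each load fixed.

**Theorem 3.** *RPUM is a polynomial-time $(1-O(1/\sqrt k))$-approximation for **PUM** that meets all levels $k_u$ and all quality constraints exactly.*

*Moreover, Steps 2 and 3 can be applied to any plan $(x,y)$ and any costs $w_{uc}\ge0$. User $u$ then reports with probability at least $\sum_cx_{uc}-O(1/\sqrt k)$, and the expected cost is at most $\sum_{u,c}w_{uc}x_{uc}$.*

*Proof.* Assume that $\varepsilon<1$, since otherwise the empty list satisfies the bounds. Discard locations with $y_c=0$. Put
$$p_{uc}=\frac{x_{uc}}{y_c},\qquad w_c=\sum_up_{uc}w_{uc},\qquad v_c=\tfrac12\bigl((\lfloor\sqrt k\rfloor\,p_{uc})_{u\in\mathcal U},\ 1\bigr).$$
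Since $\sum_up_{uc}^2\le1/k$, we have $\|v_c\|_2\le1$.

Let $t=(1-\varepsilon)y$. Round its entries down to multiples of $2^{-b}$, where $b=\lceil\log_2|\mathcal F|\rceil$. Then, for $i=b,\dots,1$, compute signs for the vectors $v_c$ whose current entry is an odd multiple of $2^{-i}$. Reverse all these signs if necessary so that $\sum\epsilon_cw_c\le0$, and add $2^{-i}\epsilon_c$ to each such entry.

The result is a nonnegative integer vector $Y$ with
$$\Bigl\|\sum_c(Y_c-t_c)v_c\Bigr\|_\infty\le C_0+1,\qquad \sum_cY_cw_c\le\sum_ct_cw_c .$$
Set $x'_{uc}=Y_cp_{uc}$. The total mass of user $u$ differs from $(1-\varepsilon)\sum_cx_{uc}$ by at most $\varepsilon$. It is therefore at most 1 and at least $\sum_cx_{uc}-2\varepsilon$. Also $x'_{uc}\le Y_c/k_u$. Hence $(x',Y)$ is an integral plan, and Lemma 1 gives the second statement.

The last coordinate of the vectors gives $\sum_cY_c\ge(1-\varepsilon)\sum_cy_c-2C_0-2$. By Lemma 1, the maximum total load of a plan is at least the **PUM** optimum. If this maximum is positive, it is at least $k$: scale a nonzero plan until some user has total mass 1, and sum that user's constraints in (1). The additive error is thus an $O(1/k)$ fraction of the maximum, which proves the ratio. ∎

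The same rounding shows that very little of the overlap allowed in [1] is needed to match the best complete mechanism.

**Corollary 2.** *Suppose that $k$ exceeds an absolute constant and that a complete $k$-anonymous mechanism exists. If users may send a second report, then anonymity $k$ can be achieved in polynomial time with the same quality, with every user reporting, and with each user reporting twice with probability $O(1/\sqrt k)$.*

*Proof.* Take a complete plan and round $t=(1+\varepsilon)y$ instead. Every user's total mass lies in $[1,1+2\varepsilon]\subseteq[1,2]$. As in Lemma 1, decompose the resulting bipartite weights into assignments that give each report one sender and each user one or two reports. ∎

### B. Matching Hardness

**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. For every fixed power of two $k\ge8$, it is NP-hard in finite metrics to distinguish instances that have a complete $k$-anonymous mechanism from those in which every $k$-anonymous mechanism has at most $(1-\gamma/\sqrt k)n$ reports.*

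*Proof.* Consider a family of triples on a set $X$, with each element in at least one and at most a constant number of triples. Petrank [27] showed that it is NP-hard to distinguish families containing a partition of $X$ from those in which every disjoint subfamily misses a fixed positive fraction of $X$.

*Step 1: a 4-uniform hypergraph.* For each triple $T$, take a bipartite multigraph with left nodes $e_1,\dots,e_8,g$ and right nodes $f_1,f_2,f_3$. Its 12 *links* join

- $f_1$ to $e_1,e_2$, and twice to $g$;
- $f_2$ to $e_3,e_4,e_5,g$;
- $f_3$ to $e_6,e_7,e_8,g$.

Let $W$ consist of $X$ and all the links, so that $|W|=O(|X|)$. Each node defines a hyperedge consisting of its links, and each $e_i$ also contains $T$. Every hyperedge has four vertices.

Given nonnegative integer multiplicities on the hyperedges, call a vertex *bad* if its degree is not 8. Suppose that no link of $T$ is bad. Since the multigraph is connected, all its left nodes have a common multiplicity $w_T$ and all its right nodes have multiplicity $8-w_T$. Thus $T$ contributes $8w_T$ to the degree of each of its elements.

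A partition of $X$ gives multiplicities with no bad vertex, by taking $w_T\in\{0,1\}$.

Conversely, call an element *clean* if neither it nor any link of a triple containing it is bad. A clean element lies in exactly one triple with $w_T=1$. Hence the triples with $w_T=1$ and three clean elements are disjoint. They cover every clean element that shares no triple with an unclean one, so they miss only a constant number of elements per bad vertex.

It follows that, in the negative case, every choice of multiplicities has at least $\gamma'|W|$ bad vertices, for an absolute constant $\gamma'>0$.

*Step 2: amplification.* Let $p=k/4$, and let $H_1,\dots,H_p$ be the rows of the Sylvester Hadamard matrix, with $H_1$ all ones. Put $h_1=H_2$, and $h_i=H_i$ for $i\ge2$. Each $h_i$ has $p/2$ entries of each sign.

The users are the triples $(v,i,s)\in W\times[p]\times\{\pm1\}$, so $n=2p|W|$. For each hyperedge $e$ and each $j\in[p]$, create a location with
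$$N(e,j)=\{(v,i,h_i(j)) : v\in e,\ i\in[p]\}.$$
Each location accepts exactly $k$ users, so (1) forces each of them to give it mass $y_{e,j}/k$. Define
$$z_v(j)=\sum_{e\ni v}y_{e,j}-8 .$$
The total mass of user $(v,i,s)$ is then
$$1+\frac1k\sum_{j:\,h_i(j)=s}z_v(j). \tag{4}$$

In the positive case, use multiplicities with no bad vertex for every $j$. Then $z=0$, and the plan is complete.

In the negative case, take any integral plan and put $g_v=-\sum_jz_v(j)$. For each $i$, the two sums in (4) are nonpositive and add up to $-g_v$. Thus $|\langle H_i,z_v\rangle|\le g_v$ for all $i$, including $i=1$. By orthogonality,
$$g_v\ge\|z_v\|_2\ge\|z_v\|_1/\sqrt p .$$
For each $j$, Step 1 gives at least $\gamma'|W|$ nonzero integers $z_v(j)$. Hence $\sum_vg_v\ge\gamma'\sqrt p\,|W|$. Summing (4) over all users, the total load is
$$n-\frac pk\sum_vg_v\le n-\frac{\gamma'\sqrt p\,|W|}{4}=\Bigl(1-\frac{\gamma'}{4\sqrt k}\Bigr)n .$$
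Lemma 1 completes the proof, with $\gamma=\gamma'/4$. ∎

## VI. Comparison with Disjoint Groups

In each instance below, there are $n$ locations that accept $k$ users each, and every user is accepted by $k$ of them. Giving load 1 to each of these locations yields a complete $k$-anonymous mechanism.

*Anonymity.* Let both the users and the locations be the nonzero vectors of $\mathbb F_2^d$, with $u\in N(c)$ when $\langle u,c\rangle=1$. Then $k=2^{d-1}$ and $n=2k-1$. Any set of fewer than $d$ locations has a common nonzero orthogonal vector, so it misses a user. Every partition therefore has a part of size less than $2k/\log_2(2k)$. No algorithm based on partitions can give the guarantee of Corollary 1.

*Number of protected users.* Take the points and lines of a projective plane of order $k-1$. Any two lines meet, so disjoint groups protect only $k$ of the $k^2-k+1$ users.

*The Euclidean plane.* For $k\ge2$, place users at the vertices of a regular $(2k-1)$-gon. Let $\delta$ be the least radius that covers $k$ consecutive vertices. This is smaller than the circumradius, so no disk of radius $\delta$ covers more than $k$ vertices. Disjoint groups protect $k$ users, while randomization protects all $2k-1$.

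## VII. Conclusion and Future Work

We studied the two problems of [1] against all randomized $k$-anonymous mechanisms. When every user reports exactly once, the best anonymity at a given quality can be approximated within a constant factor, and no approximation scheme exists even in the plane unless P = NP. When users may be left out, the best polynomial-time ratio in general metrics is $1-\Theta(1/\sqrt k)$ for large powers of two $k$, again unless P = NP.

These guarantees are asymptotic. The constant $k_0$ is very large, and we have not evaluated the algorithms experimentally. Three questions remain:

- Where between $1/100$ and $6/7$ does the best anonymity ratio for large $k$ lie?
- Does Theorem 1 extend to personalized levels and additive costs?
- What can be guaranteed for repeated releases by moving users?

## References

[1] Y. Zhang, M. Li, D. Yang, J. Tang, G. Xue, and J. Xu, "Trade-off between location quality and privacy in crowdsensing: An optimization perspective," *IEEE Internet Things J.*, 2020, doi:10.1109/JIOT.2020.2972555.

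[2] L. Sweeney, "k-anonymity: A model for protecting privacy," *IJUFKS*, vol. 10, 2002.

[3] M. Gruteser and D. Grunwald, "Anonymous usage of location-based services through spatial and temporal cloaking," in *MobiSys*, 2003.

[4] P. Kalnis, G. Ghinita, K. Mouratidis, and D. Papadias, "Preventing location-based identity inference in anonymous spatial queries," *IEEE Trans. Knowl. Data Eng.*, vol. 19, 2007.

[5] A. Deutsch, R. Hull, A. Vyas, and K. K. Zhao, "Policy-aware sender anonymity in location based services," in *ICDE*, 2010.

[6] T. Tassa, A. Mazza, and A. Gionis, "k-Concealment: An alternative model of k-type anonymity," *Trans. Data Privacy*, vol. 5, 2012.

[7] W. K. Wong, N. Mamoulis, and D. W. Cheung, "Non-homogeneous generalization in privacy preserving data publishing," in *SIGMOD*, 2010.

[8] J. Soria-Comas and J. Domingo-Ferrer, "Probabilistic k-anonymity through microaggregation and data swapping," in *FUZZ-IEEE*, 2012.

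[9] K. Choromanski, T. Jebara, and K. Tang, "Adaptive anonymity via b-matching," in *NIPS*, 2013.

[10] K. Doka, M. Xue, D. Tsoumakos, and P. Karras, "k-Anonymization by freeform generalization," in *ASIACCS*, 2015.

[11] G. Aggarwal *et al.*, "Achieving anonymity via clustering," *ACM Trans. Algorithms*, vol. 6, 2010.

[12] A. Armon, "On min-max r-gatherings," *Theor. Comput. Sci.*, vol. 412, 2011.

[13] A. Arutyunova and M. Schmidt, "Achieving anonymity via weak lower bound constraints for k-median and k-means," arXiv:2009.03078.

[14] C. Thomassen, "The weak 3-flow conjecture and the weak circular flow conjecture," *J. Combin. Theory Ser. B*, vol. 102, 2012.

[15] L. M. Lovász, C. Thomassen, Y. Wu, and C.-Q. Zhang, "Nowhere-zero 3-flows and modulo k-orientations," *J. Combin. Theory Ser. B*, vol. 103, 2013.

[16] W. Mader, "Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte," *Abh. Math. Sem. Univ. Hamburg*, vol. 37, 1972.

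[17] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[18] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[19] S. Guo, E. X. Fang, and J. Lu, "Vector balancing in polynomial time," arXiv:2609.23540, 2026.

[20] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[21] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *SODA*, 2011.

[22] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[23] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, 2010.

[24] H. Nagamochi, K. Nishimura, and T. Ibaraki, "Computing all small cuts in an undirected network," *SIAM J. Discrete Math.*, vol. 10, 1997.

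[25] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.*, vol. 23, 1994.

[26] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. Comput.*, vol. 30, 1981.

[27] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, 1994.
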